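# Stochastic Bandits with Pathwise Constraints on Every Time Window

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study Gaussian bandits in which an agent collects reward while keeping its average penalty below a given level, and we determine how well this constraint can be kept on all time windows at once. For explicit constants $\beta_\pm$, every policy with subpolynomial regret and expected overspending almost surely overspends by at least $\beta_-\log t+\beta_+\log w-o(\log t)$ on some window of length at most $w$ before time $t$, for every $\log^2t\le w\le t$. We give a steering algorithm that matches this bound for all such $w$ simultaneously, without knowing the means, the variances or the horizon. Its running average violates the constraint only finitely often, and its logarithmic regret has the optimal constant. We also find the exact law when regret $t^{\rho+o(1)}$ is allowed.**

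## I. INTRODUCTION

This paper strengthens the guarantees of Avner and Mannor [2] for bandits with a pathwise constraint. They control the average penalty since the first round. We also control the penalty on every window of time, with the best possible leading constants.

### A. Constraints on Time Windows

In the cognitive radio model of [2], a user chooses among transmission profiles under a limit on average power. Such a limit lets the user save power for a long time and then spend it in a burst. A battery or a neighbouring user, however, is affected by the excess over recent windows. Bounds on all windows are the standard description of burstiness in networks [5].

For i.i.d. sequences, the largest window sums obey classical logarithmic laws [7], [11]. We seek the best law that a learning agent can obtain by controlling the sequence.

### B. The Multi-armed Bandit Framework

The optimal constant in the logarithmic regret of unconstrained bandits goes back to [13]. For Gaussian arms with unknown means and variances it is attained in [4]. Our learning procedure follows the pattern of [14]: a short warm-up, a verification phase, and a rarely used recovery phase.

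### C. Constrained Problems

Sample path constraints in online learning are studied in [18]. For Gaussian bandits, [2] states two guarantees, both outside forced exploration rounds. The average penalty exceeds its limit by $O(1/t)$, with a failure bound of order at best $t^{-3/2}$. The regret is logarithmic, with a constant summed over pairs of arms and a proof that uses a conjectured tail inequality.

For known deterministic penalties, the optimal regret constant is found in [3]. For unknown random penalties, logarithmic regret is obtained under a total budget in [8], [15], and under a constraint on every initial segment in [6], [12]. The last two papers avoid all violations by using a null arm that cannot overspend, which the Gaussian model lacks.

Windows appear in recent work on other models. The expected worst-window violation in online convex optimization is bounded in [1], and linear bandits with exact sliding-window constraints are treated in [10]. We know of no earlier result giving the smallest almost sure excess as a function of the window length, even for known distributions.

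### D. Steering on All Windows

Steering policies [17] correct the running average by switching between actions. Logarithmic reserves are used for this purpose in [12], and trade-offs between utility and the size of a buffer are studied in [19], [20].

A rule with one threshold spends an accidental saving immediately, and this creates a burst. Our rule releases savings gradually: over $w$ rounds it aims to spend at most about $\beta_+\log w$. We prove that this rate loses almost no reward and that no smaller coefficient is possible. The results are as follows.

- **Windows.** One policy attains the smallest possible excess at all window lengths from $\log^2t$ to $t$. We find this excess for every regret exponent $\rho\in[0,1)$. This is our main result (Corollary 8).
- **Running average.** For any chosen $a\ge1$, the same policy violates the original constraint at time $t$ with probability $o(t^{-a})$. There is no tolerance and no round is excluded (Theorem 4).
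- **Regret.** For $\rho=0$ the regret is logarithmic (Theorem 7). For $a=1$, its constant cannot be improved even by policies that ignore windows (Proposition 9).

Section II sets up the problem and proves the lower bound for windows. Section III presents and analyzes the algorithm. Section IV works through an example, and Section V lists what remains open.

## II. FORMULATION AND OPTIMAL SOLUTION

In round $t$ the agent plays an arm $k_t\in\{1,\dots,K\}$ and observes a reward $r_t$ and a penalty $c_t$. Given the arm, this pair is independent of the past and bivariate Gaussian, with unknown mean and unknown nonsingular covariance. The average penalty $\hat c_t$ should not exceed $C_0$. Put
$$X_t=c_t-C_0,\qquad S_t=\sum_{s\le t}X_s=t(\hat c_t-C_0),\qquad S_0=0 .$$
For arm $k$, let $\mu_k$ be the mean reward, and let $x_k$ and $\sigma_k^2$ be the mean and variance of $X$. The arm is *cheap* if $x_k<0$. It is played $n_t(k)$ times up to round $t$.

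The $\sigma$-field $\mathcal F_t$ contains the first $t$ rounds and the choice $k_{t+1}$. Logarithms are natural, and $z^\pm=\max\{\pm z,0\}$. The positive constants $C,c$ may change from line to line. They depend on the instance and on fixed parameters, but never on time.

For $x_k\ne0$ define $\beta_k=\sigma_k^2/(2|x_k|)$. If $\xi\in\{-1,1\}$ and $\xi x_k<0$, then
$$\mathbb E_k\,e^{\xi\theta X}=\exp\{-\theta|x_k|(1-\theta\beta_k)\}.\tag{1}$$

The stationary benchmark and the regret are
$$r^*=\max\Big\{\sum_kp_k\mu_k:\ \sum_kp_kx_k\le0\Big\},\qquad R_t=tr^*-\mathbb E\sum_{s\le t}r_s,$$
where $p$ ranges over probability vectors.

*Definition 1:* An instance is *regular* if the optimal $p$ exists, is unique, and gives no weight to an arm with $x_k=0$. The arms it uses form the *support*.

Almost every instance with a cheap arm is regular. The following facts are standard; compare [2], [3].

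*Proposition 1:* A regular instance is of one of two types.

- *Binding:* the support is $\{h,l\}$, with $x_l<0<x_h$ and $\lambda\triangleq(\mu_h-\mu_l)/(x_h-x_l)>0$.
- *Slack:* the support is one cheap arm $l$. We then put $h=l$ and $\lambda=0$.

The gap $\Delta_k=r^*+\lambda x_k-\mu_k$ is zero on the support and positive elsewhere, and
$$R_t=\sum_k\Delta_k\,\mathbb E n_t(k)-\lambda\,\mathbb ES_t.\tag{2}$$

*Proof:* A unique optimum is a vertex of the feasible polytope. It is therefore one arm, or two arms on opposite sides of the constraint. In the second case $\mu_h>\mu_l$, since otherwise $l$ alone would be optimal. If another arm had $\Delta_k\le0$, we could move a little weight to it and rebalance the support without losing reward, contradicting uniqueness. Summing $r^*-\mu_k=\Delta_k-\lambda x_k$ over rounds gives (2). ■

Three constants govern the windows:
$$\beta_-=\beta_l,\qquad \beta_+=\begin{cases}\beta_h&\text{(binding)}\\0&\text{(slack),}\end{cases}\qquad\beta_*=\min_{k\text{ cheap}}\beta_k .$$

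*Definition 2:* The *window excess* is
$$M(t,w)=\max\{S_v-S_u:\ 0\le u\le v\le t,\ v-u\le w\}.$$

Thus every window of $w$ rounds up to time $t$ has average penalty at most $C_0+M(t,w)/w$.

*Definition 3:* For $\rho\in[0,1)$, a policy is *$\rho$-efficient* on an instance if $R_t\le t^{\rho+o(1)}$ and $\mathbb ES_t^+\le t^{\rho+o(1)}$.

The second condition prevents a policy from buying negative regret by overspending. Let $N_t$ count the plays outside the support. By (2), a $\rho$-efficient policy satisfies
$$\mathbb EN_t+\lambda\,\mathbb E|S_t|\le t^{\rho+o(1)}.\tag{3}$$

The optimal window excess turns out to be
$$\Psi_\rho(t,w)=\beta_+\log\min\{w,t^{1-\rho}\}+\big((1-\rho)\beta_-+\rho\beta_*\big)\log t .$$

*Theorem 2:* On a regular instance, every $\rho$-efficient policy, even one that knows the distributions, almost surely satisfies
$$\liminf_{t\to\infty}\ \min_{\log^2t\le w\le t}\frac{M(t,w)-\Psi_\rho(t,w)}{\log t}\ge0 .$$

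The idea is that noise forces downward excursions of $S$. An efficient policy must spend these savings, so $S$ is often well above its recent minimum. Noise then forces an upward excursion from one of these high points.

We first quantify the excursions. Let $T$ be a power of two, let $L=\log T$, and let $\nu$ be the smallest power of two that is at least $L^{3/2}$. An *attempt* has a size $y\ge0$ and one of three types:

| Type | Sign $\xi$ | Allowed arms | Scale $\beta$ |
|---|---|---|---|
| downward (binding case only) | $-1$ | the support | $\beta_+$ |
| upward | $+1$ | the support | $\beta_-$ |
| unrestricted | $+1$ | all arms | $\beta_*$ |

An attempt only observes the policy. It starts at a bounded stopping time $u$ and follows $U_i=\xi(S_{u+i}-S_u)$ for $i=0,\dots,\nu$. It stops with a *hit* as soon as $U_i\ge y\beta L$. Failing that, it stops with an *abort* as soon as $i<\nu$ and $k_{u+i+1}$ is not allowed. It *succeeds* if it hits or aborts.

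*Lemma 3:* For fixed $y$, an attempt succeeds with probability at least $T^{-y-o(1)}$ given $\mathcal F_u$, uniformly over policies and starting times.

*Proof:* Fix $\varepsilon>0$, and put $\theta=(1+\varepsilon)/\beta$ and $d=y\beta L$. Every allowed arm has $\mathbb E_ke^{\xi\theta X}\ge e^c$ for some $c>0$. This is clear if $\xi x_k\ge0$, and otherwise follows from (1) and $\beta_k\ge\beta$. If $\tau\le\nu$ is the duration of the attempt, optional stopping gives
$$1\le\mathbb E\big[e^{\theta U_\tau-c\tau}\mid\mathcal F_u\big].$$
Unsuccessful attempts contribute at most $e^{\theta d-c\nu}=o(1)$ to this expectation. Attempts whose last increment exceeds $\varepsilon L$ contribute at most
$$\nu e^{\theta d}\max_k\mathbb E_k\big[e^{\xi\theta X};\ \xi X>\varepsilon L\big]\le e^{CL-cL^2}=o(1).$$
On the remaining event, the attempt succeeds and $U_\tau\le d+\varepsilon L$. For large $T$ this event therefore has probability at least $\frac12T^{-(1+\varepsilon)(y+\varepsilon/\beta)}$. Since $\varepsilon$ is arbitrary, the lemma follows. ■

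Suppose attempts are made on successive disjoint intervals, each started on the basis of the past, and each succeeds with conditional probability at least $p$. Then $\exp\{(1-e^{-1})p\cdot\#\text{attempts}-\#\text{successes}\}$ is a supermartingale. Hence
$$\mathbb P\{\text{at least }m\text{ attempts and fewer than }pm/2\text{ successes}\}\le e^{-pm/8}.\tag{4}$$

We can now prove Theorem 2.

*Proof:* There are three stages. We divide time into cells, show that many cells start high, and find a large rise in one of them.

**Stage 1 - blocks and cells:** Fix $\gamma\in[0,1]$ and $0<\eta<1-\rho$. Put $\gamma'=\min\{\gamma,1-\rho\}$ and
$$H=\beta_+(\gamma'-\eta)^++\beta_-(1-\rho-\eta)+\beta_*\rho,\qquad d=\beta_+(\gamma'-\eta)^+L .$$
By (3), Markov's inequality and the Borel–Cantelli lemma, almost surely, for all large powers of two $T$,
$$N_{2T}+\lambda|S_T|+\lambda|S_{2T}|\le T^{\rho+\eta/2}.\tag{5}$$
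We will use (4) three times, always with $pm$ at least a positive power of $T$. Its exceptional events thus occur for finitely many $T$ almost surely, and we take $T$ beyond them.

Let $n$ be the largest power of two not exceeding $\max\{T^\gamma,2\nu\}$. Divide $(T,2T]$ into *blocks* of length $n$, and each block into *cells* of length $2\nu$. We claim that some window inside a block has sum at least $HL-1$. Suppose that none does.

A cell $(u,u+2\nu]$ is *high* if $S_u$ exceeds the minimum of $S$ since the start of its block by more than $d-1$. Otherwise it is *low*.

**Stage 2 - at least half of the cells are high:** If $d=0$, all cells are high. Let $d>0$, so that the instance is binding, and suppose that at least half are low.

Start a downward attempt of size $\gamma'-\eta$ at the beginning of each low cell. By Lemma 3 and (4), at least $T^{1-\gamma'+\eta-o(1)}$ succeed. Each abort uses a different play outside the support. Since $\rho\le1-\gamma'$, (5) leaves at least $T^{1-\gamma'+\eta-o(1)}$ hits.

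Every hit lowers the running minimum of its block by at least one. By assumption, each block ends less than $HL$ above its minimum. Summing over at most $2T^{1-\gamma}$ blocks gives
$$S_{2T}-S_T\le2HL\,T^{1-\gamma}-T^{1-\gamma'+\eta-o(1)}\le-T^{\rho+\eta-o(1)} .$$
This contradicts (5).

**Stage 3 - a rise from a high cell:** Start an upward attempt of size $1-\rho-\eta$ at the beginning of each high cell. By Lemma 3, (4) and (5), at least $T^{\rho+\eta-o(1)}$ of them hit. At each hit, start an unrestricted attempt of size $\rho$. It fits in the same cell and cannot abort, so by (4) at least one of these attempts hits.

At that time $S$ is above an earlier value in its block by more than
$$d-1+\beta_-(1-\rho-\eta)L+\beta_*\rho L=HL-1 .$$
This proves the claim.

Taking $2T\le t<4T$, we get $M(t,\max\{t^\gamma,\log^2t\})\ge H\log t-C$ for all large $t$. Apply this for $\gamma\in\{0,1/m,\dots,1\}$. As $M$ is nondecreasing in $w$,
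$$M(t,w)\ge\Psi_\rho(t,w)-\big(\beta_+/m+(\beta_++\beta_-)\eta\big)\log t-C$$
for all $\log^2t\le w\le t$. Finally, take $\eta=1/m$ and let $m\to\infty$. ■

## III. PROPOSED ALGORITHM

The algorithm has two parameters: a reliability exponent $a\ge1$ and a regret exponent $\rho\in[0,1)$. Epoch $j$ consists of the rounds $2^j\le t<2^{j+1}$. It follows a *plan*
$$\mathcal P_j=(h_j,\ l_j,\ l_j^*,\ \hat\beta_j^+,\ \hat\beta_j^-),$$
which estimates the support, an emergency arm, and the constants $\beta_\pm$. The plans determine a reserve, a window allowance and an alarm level:
$$\begin{aligned}
b_j&=a\max\{\hat\beta^-_j,\hat\beta^-_{j+1}\}\log2^j+j^{2/3},\\
\varphi_j(w)&=\hat\beta_j^+\log\min\{w,2^{(1-\rho)j}\}+j^{2/3},\\
y_j&=(1-\rho)\hat\beta_j^-\log2^j .
\end{aligned}$$

**Algorithm 1** Steering on all windows

Set $Q_0=0$. In each round $t$, with $j$ the current epoch:

1. Call the round *open* if $S_{t-1}\le-b_j$ and $S_{t-1}-S_s\le\varphi_j(t-s)$ for all $0\le s<t$. Otherwise call it *closed*.
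2. **If** $t$ is a perfect square and Algorithm 2 is waiting for a sample, play the requested arm.
   **Else if** the round is open, play $h_j$.
   **Else if** $Q_{t-1}\le y_j$, play $l_j$.
   **Else** play $l_j^*$.
3. Set $Q_t=(Q_{t-1}+X_t)^+$ if the round is closed, and $Q_t=0$ otherwise.

Step 3 is Lindley's recursion [16] with resets, so
$$Q_t=\max\{S_t-S_u:\ u\le t,\text{ all rounds in }(u,t]\text{ are closed}\}.\tag{6}$$

Algorithm 2 computes $\mathcal P_j$ during epoch $j-2$. It uses only the samples it has requested, which are kept in one list per arm and shared between plans. To *read $n$ samples* means to take the first $n$ entries of a list, requesting any that are missing.

A plan needs at most $Kj^4$ requests. Epoch $j-2$ contains that many squares for all $j\ge j_0(K)$. Earlier epochs use the *default plan*, in which all three arms are arm 1 and both estimates are zero.

A *base* is a single arm $k$ or an ordered pair $(k',k)$. Given estimates of the means, a single arm is *admissible* if $\hat x_k<-1/j$. A pair is admissible if, in addition, $\hat x_{k'}>1/j$ and $\hat\mu_{k'}-\hat\mu_k>1/j$. The *line* of a base passes through its estimated points $(\hat x,\hat\mu)$, and is horizontal for a single arm. The *value* of the base is the height of this line at $x=0$.

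**Algorithm 2** Computing the plan $\mathcal P_j$

1. If $\rho>0$, go to 4. Otherwise read $\lceil\sqrt j\rceil$ samples of each arm, and let $B$ be an admissible base of largest value. If there is none, go to 4.
2. Read $j^4$ samples of each arm of $B$. If $B$ is no longer admissible, go to 4. Otherwise let $x\mapsto\hat r+\hat\lambda x$ be its new line.
3. For each $k\notin B$, read $n=2,3,\dots,j^4$ samples. Let $D_n$ and $V_n$ be the empirical mean and variance (with divisor $n$) of $\hat r+\hat\lambda X-r$. Stop and *clear* $k$ as soon as
$$D_n>0\quad\text{and}\quad\tfrac{n-1}2\log(1+D_n^2/V_n)\ge\log(2^jj^6).$$
If every $k\notin B$ is cleared, go to 5.
4. Read $j^4$ samples of each arm, and let $B$ be an admissible base of largest value. If there is none, return the default plan.
5. Put $\hat\beta_k=\hat\sigma_k^2/(2|\hat x_k|)$ for the arms used below, computed from $j^4$ samples. Return $(h_j,l_j)=B$, $\hat\beta_j^-=\hat\beta_{l_j}$ and $\hat\beta_j^+=\hat\beta_{h_j}$, except that a single arm gives $h_j=l_j$ and $\hat\beta_j^+=0$. If $\rho=0$, take $l_j^*=l_j$. Otherwise let $l_j^*$ minimize $\hat\beta_k$ among the arms with $\hat x_k<-1/j$.

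Our first guarantee concerns the constraints.

*Theorem 4:* Algorithm 1 has the following properties.

(i) If some arm is cheap, then for all $t$,
$$\mathbb P\{\hat c_t>C_0\}\le C\,t^{-a}e^{-c(\log t)^{2/3}}.$$
In particular, almost surely $\hat c_t\le C_0$ for all large $t$.

(ii) On a regular instance, almost surely, for all large $t$ and all $1\le w\le t$,
$$M(t,w)\le\Psi_\rho(t,w)+C(\log t)^{2/3}.$$

The proof splits a window at its last open round. The allowance bounds the first part, and the second part is played almost entirely with cheap arms. We need two lemmas, one on plans and one on such stretches.

A plan is *sound* if $l_j$ and $l_j^*$ are cheap and $\beta_{l_j},\beta_{l_j^*}\le\hat\beta_j^-+1/j$. It is *correct* if it is sound, $(h_j,l_j)=(h,l)$, $|\hat\beta_j^\pm-\beta_\pm|\le1/j$, and, when $\rho>0$, $\beta_{l_j^*}=\beta_*$. For $k$ outside the support put
$$v_k=\operatorname{Var}_k(r-\lambda X),\qquad I_k=\tfrac12\log(1+\Delta_k^2/v_k).$$

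*Lemma 5:* (i) If some arm is cheap, $\mathcal P_j$ is sound except with probability $Ce^{-cj^{3/2}}$.

(ii) On a regular instance, $\mathcal P_j$ is correct except with probability $C2^{-j}j^{-2}$. For $\rho>0$ this bound improves to $Ce^{-cj^{3/2}}$.

(iii) On a regular instance with $\rho=0$, the plans up to $\mathcal P_J$ request, in expectation, at most $(1+o(1))\log(2^J)/I_k$ samples of an arm $k$ outside the support.

*Proof:* Regard the lists as independent infinite i.i.d. sequences, and let $j$ be large. Let $\mathcal G_j$ be the event that all means and penalty variances computed from $j^4$ samples are within $j^{-5/4}$ of the truth. Gaussian and $\chi^2$ tail bounds give $\mathbb P(\mathcal G_j^c)\le Ce^{-cj^{3/2}}$.

On $\mathcal G_j$, a base is admissible for these estimates exactly when its true means satisfy the same strict inequalities with $1/j$ replaced by $0$. The coefficients of its line, and $\hat\beta_k$ for every arm with $x_k\neq0$, then have error $O(j^{-5/4})$. This proves (i). It also shows that on $\mathcal G_j$ step 4 yields a correct plan for a regular instance.

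For (ii), it remains to bound the probability that step 3 accepts a fixed nonoptimal base $B$ whose own estimates are this accurate. The true line of $B$ has nonnegative slope. Some arm $k\notin B$ lies strictly above it, since otherwise no feasible mixture would beat $B$. For large $j$, arm $k$ lies above the estimated line too.

Condition on the lists of $B$. The variables tested for $k$ are then i.i.d. Gaussian with negative mean. With independent $\chi^2$ variables, for $z>0$,
$$\mathbb P\{D_n>0,\ D_n^2\ge zV_n\}\le\mathbb P\{\chi_1^2\ge z\chi_{n-1}^2\}\le\mathbb Ee^{-z\chi^2_{n-1}/2}=(1+z)^{-(n-1)/2}.$$
So $k$ is cleared at a given $n$ with probability at most $2^{-j}j^{-6}$. A union bound over $n\le j^4$ and over bases proves (ii).

For (iii), fix $\varepsilon>0$ and put $m_j(k)=\lceil(1+\varepsilon)\log(2^j)/I_k\rceil$. The strict inequalities of Proposition 1 survive small perturbations. Hence step 1 selects the support except with probability $Ce^{-c\sqrt j}$.

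For this base, at $n=m_j(k)$, the pair $(D_n,V_n)$ lies in any fixed neighbourhood of $(\Delta_k,v_k)$ except with probability $Ce^{-cj}$. A small enough neighbourhood ensures that $k$ is cleared. Thus, except with probability $Ce^{-c\sqrt j}$, the plan reads at most $m_j(k)$ samples of each $k$ outside the support. Since samples are shared, the expected total is at most $m_J(k)+C\sum_jj^4e^{-c\sqrt j}$. The series converges and $\varepsilon$ is arbitrary. ■

Call $(u,t]$ a *$\beta$-run* if all its rounds, except possibly the first and the perfect squares, use cheap arms with $\beta_k\le\beta$. Below, $\beta$ is always one of the finitely many numbers $\beta_k$.

*Lemma 6:* Let $0<\delta\le1/2$, $\theta=(1-\delta)/\beta$ and $G(n)=\exp\{C(1+\sqrt n)-c\delta n\}$. With suitable constants independent of $\delta$,
$$\mathbb E\big[e^{\theta(S_t-S_u)}\mathbf 1\{(u,t]\text{ is a }\beta\text{-run}\}\mid\mathcal F_u\big]\le G(t-u),\qquad\sum_{n\ge0}G(n)\le e^{C'/\delta}.\tag{7}$$
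Consequently, for all $t$, $y$ and $j\ge4$,
$$\mathbb P\{S_t-S_u>y\text{ for some }\beta\text{-run }(u,t]\}\le\exp\{C\sqrt j-(1-j^{-1/2})y/\beta\}.\tag{8}$$

*Proof:* An interval of $n$ rounds has at most $1+\sqrt n$ exempt rounds, and each contributes a conditional factor of at most $e^C$. By (1), each other round of a run contributes at most $e^{-c\delta}$. Iterated conditioning gives the first bound. The second follows from $C\sqrt n\le c\delta n/2+C^2/(2c\delta)$. Markov's inequality with $\delta=j^{-1/2}$, summed over $u$, gives (8). ■

We turn to Theorem 4.

*Proof:* We first rule out long closed stretches with positive sum. We then treat the running average, the process $Q$, and the windows. Throughout, $t$ lies in epoch $j$ and $j$ is large.

**Stage 1 - long closed stretches:** Let $\mathcal E_t$ be the event that, for some $u\le t-2^{j-1}$, the rounds $u+2,\dots,t$ are closed and $S_t>S_u$. We claim that
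$$\mathbb P(\mathcal E_t)\le Ce^{-cj^{3/2}}.\tag{9}$$
By Lemma 5, we may assume that the plans of epochs $\lceil j/2\rceil,\dots,j$ are sound. Put $t_0=2^{\lceil j/2\rceil}$ and $u'=\max\{u,t_0\}$, and let $\beta$ be the largest $\beta_k$ of a cheap arm. On $\mathcal E_t$, the interval $(u',t]$ is a $\beta$-run of length at least $2^{j-1}$, and
$$\sum_{s\le t_0}|X_s|+S_t-S_{u'}>0 .$$
By (7) with $\delta=1/2$ and a union bound over $u'$, this has probability at most $t\exp\{Ct_0+C\sqrt t-c2^j\}$. This proves (9).

**Stage 2 - the running average:** Suppose that $S_t>0$, that $\mathcal E_t$ fails, and that $\mathcal P_{j-1},\mathcal P_j$ are sound. Let $u+1$ be the last open round up to $t$, with $u=0$ if there is none. Then $S_u\le0<S_t$, so $u>t-2^{j-1}$. The open round therefore exists, and it lies in an epoch $i\in\{j-1,j\}$.

Let $\beta$ be the largest $\beta_k$ among $l_i,l_i^*,l_j,l_j^*$. Then $(u,t]$ is a $\beta$-run. Since the reserve looks one plan ahead,
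$$S_t-S_u>b_i\ge a\beta\log t+j^{2/3}-C .$$
By (8) and a union bound over the values of $\beta$, this has probability at most $t^{-a}\exp\{C\sqrt j-cj^{2/3}\}$. Adding (9) and the bound of Lemma 5(i) proves part (i).

**Stage 3 - the size of $Q_t$:** Now let the instance be regular. By the Borel–Cantelli lemma, almost surely all late plans are correct, $\mathcal E_t$ occurs finitely often, and $\max_{s\le t}|X_s|\le C\sqrt j$ for large $t$. We show that almost surely, for large $t$,
$$Q_t\le\big((1-\rho)\beta_-+\rho\beta_*\big)\log t+j^{2/3}.\tag{10}$$

If $Q_t>0$ and $\mathcal E_t$ fails, a maximizer $u$ in (6) exceeds $t-2^{j-1}$. If also $\mathcal P_{j-1},\mathcal P_j$ are correct, $(u,t]$ is a $\beta_-$-run. So for $y\ge0$,
$$\mathbb P\{Q_t>y,\ \mathcal P_{j-1},\mathcal P_j\text{ correct}\}\le e^{C\sqrt j-(1-j^{-1/2})y/\beta_-}+Ce^{-cj^{3/2}}.\tag{11}$$
With $y=\beta_-\log t+j^{2/3}$, the right side is summable in $t$. This proves (10) for $\rho=0$.

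Let $\rho>0$. Call time $v$ an *alarm* if $Q_v>y_i$, where $i$ is the epoch of round $v+1$. This event is in $\mathcal F_v$. By (11) and Lemma 5(ii),
$$\mathbb P\{v\text{ is an alarm}\}\le Cv^{\rho-1}e^{C\sqrt{\log v}}.\tag{12}$$

Suppose that (10) fails at a time $t$ so large that the three almost sure properties above apply. Then $t$ is an alarm. A maximizer $u$ in (6) has $Q_u=0$, so it is not an alarm. Let $v-1$ be the last time before $t$ that is not an alarm. Then $v>u>2^{j-1}$, and
$$Q_v\le Q_{v-1}+|X_v|\le(1-\rho)\beta_-\log t+C\sqrt j .$$
Each round of $(v,t]$ is closed and follows an alarm, so $(v,t]$ is a $\beta_*$-run. As $Q$ stays positive there,
$$S_t-S_v=Q_t-Q_v>\rho\beta_*\log t+\tfrac12j^{2/3}.$$
Use (12), and (7) with $\beta=\beta_*$ and $\delta=j^{-1/2}$. The probability that such a $v$ exists is at most
$$\sum_{2^{j-1}<v\le t}\mathbb P\{v\text{ is an alarm}\}\,G(t-v)\,e^{-\theta(\rho\beta_*\log t+j^{2/3}/2)}\le t^{-1}e^{C\sqrt j-cj^{2/3}}.$$
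This is summable in $t$, which proves (10).

**Stage 4 - windows:** Let $\tau$ be an almost surely finite time after which the plans are correct, and (10) and the bound on $|X_s|$ hold. Take $\tau\le s<v\le t$ with $v-s\le w$.

If all rounds of $(s,v]$ are closed, then $S_v-S_s\le Q_v$. Otherwise let $u$ be the last open round of $(s,v]$, and let $i$ be its epoch. Then
$$S_v-S_s\le\varphi_i(u-s)+|X_u|+Q_v,$$
and correctness gives $\varphi_i(u-s)\le\beta_+\log\min\{w,t^{1-\rho}\}+1+j^{2/3}$. Together with (10), this is the required bound. A window that begins before $\tau$ adds at most $\sum_{s\le\tau}|X_s|$, which does not depend on $t$. ■

Next we show that closing rounds costs little reward.

*Theorem 7:* On every regular instance, Algorithm 1 is $\rho$-efficient and $\mathbb ES_t^+=O(1)$. For $\rho=0$,
$$\limsup_{t\to\infty}\frac{R_t}{\log t}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_k}+a\lambda\beta_- .\tag{13}$$

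The danger is that new savings arrive before old ones are spent, so that $S$ drifts downward. We bound an exponential moment of $-S$. A window of length $w$ enters this bound with weight roughly $e^{-\varphi_j(w)/\beta_+}$, a very small multiple of $1/w$. These weights have a small sum, which lets us enforce all windows together.

*Proof:* We bound the plays outside the support, then the exponential moment, and then the unspent budget.

**Stage 1 - plays outside the support:** A round of epoch $j$ is *bad* if $\mathcal P_j$ or $\mathcal P_{j+1}$ is incorrect. By Lemma 5(ii), the expected total number of bad rounds is at most $C+C\sum_jj^{-2}<\infty$.

Every other play outside the support is a requested sample or, when $\rho>0$, follows an alarm. For $\rho=0$, Lemma 5(iii) gives $\mathbb En_t(k)\le(1+o(1))\log t/I_k$. For $\rho>0$ there are $O(\log^4t)$ requests, so (12) gives $\mathbb EN_t\le t^{\rho+o(1)}$.

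Let $C_1=1+\max_k|x_k|$. For any policy and any $F\ge0$, the martingale $S_t-\sum_{s\le t}x_{k_s}$ has Gaussian tails, so
$$\mathbb ES_t^+\le F+C_1t\,\mathbb P\{S_t>F\}+\mathbb E(S_t-C_1t)^+\le F+C_1t\,\mathbb P\{S_t>F\}+Ce^{-ct}.\tag{14}$$
Theorem 4(i) now gives $\mathbb ES_t^+=O(1)$. By (2), it remains to show that in the binding case
$$\mathbb ES_T^-\le a\beta_-\log T+O\big((\log T)^{4/5}+T^\rho\big).\tag{15}$$

**Stage 2 - an exponential moment:** Let $T$ be any time in a late epoch $J$. Put
$$T_0=2^{\lceil J^{4/5}\rceil},\qquad\delta=J^{-1/2},\qquad\theta=(1-\delta)/\beta_+ .$$
Let $\zeta_s=2\beta_+s^{\rho-1}$ if $\rho>0$, and $\zeta_s=0$ if $\rho=0$. Define
$$\tilde S_t=S_t+\max_{s\le T_0}S_s^-+\sum_{s=1}^t\zeta_s+\sum_{T_0<s\le t,\ s\text{ bad}}(X_s^-+1),\qquad Z_t=e^{-\theta\tilde S_t}.$$
The difference $\tilde S_t-S_t$ is nonnegative and nondecreasing, and $Z_t\le1$ for $t\le T_0$. Let $z_t=\mathbb EZ_t$ and $z^*=\max_{t\le T}z_t$, which is finite.

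Take $T_0<t\le T$, in epoch $j$. Whether the round is bad, and whether it is open, are determined by $\mathcal F_{t-1}$. We always have $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le CZ_{t-1}$. The factor $C$ improves to $e^{-c\delta}$ in two cases:

- the round is bad, since $\tilde S$ then increases by at least one;
- the round is open, not bad and not a square, since arm $h$ is then played and (1) applies.

Suppose that the round is closed and not bad. If the reserve test fails, then $Z_{t-1}\le e^{\theta b}$, where $b=a\beta_-\log T+J^{2/3}+a$. Otherwise $S_{t-1}-S_{t-w}>\varphi_j(w)$ for some $1\le w\le t$. We claim that then
$$\tilde S_{t-1}-\tilde S_{t-w}\ge\beta_+\log w+J^{8/15}-C.\tag{16}$$
Indeed, $j^{2/3}\ge J^{8/15}$, and replacing $\hat\beta_j^+$ by $\beta_+$ changes $\varphi_j$ by at most one. It remains to remove the cap $m=2^{(1-\rho)j}$ on $w$. For $\rho=0$ we have $w\le2m$, so this costs a constant. For $\rho>0$, the terms $\zeta_s$ add at least $\beta_+(w-1)/m\ge\beta_+(\log(w/m))^+$. This proves (16).

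In a closed round that is not bad, therefore,
$$Z_{t-1}\le e^{\theta b}+\sum_{w=1}^t\kappa_wZ_{t-w},\qquad\kappa_w=Cw^{\delta-1}e^{-\theta J^{8/15}}.$$
The total weight is $\kappa=\sum_{w\le T}\kappa_w\le\exp\{C\sqrt J-cJ^{8/15}\}$. Combining the cases gives
$$z_t\le q_tz_{t-1}+C(e^{\theta b}+\kappa z^*),$$
where $q_t=C$ at squares and $q_t=e^{-c\delta}$ elsewhere.

A product of $n$ consecutive factors $q_t$ has a bound of the form $G(n)$ in Lemma 6. Unrolling the recursion from $T_0$ and summing as in (7), we obtain
$$z^*\le e^{C\sqrt J}(e^{\theta b}+\kappa z^*).$$
Since $8/15>1/2$, we have $e^{C\sqrt J}\kappa\le1/2$ for large $J$. Hence $z^*\le2e^{\theta b+C\sqrt J}$.

**Stage 3 - the unspent budget:** Jensen's inequality gives
$$\mathbb E\tilde S_T^-\le\frac{\log(1+z^*)}\theta\le b+C\sqrt J,\qquad\mathbb E\max_{t\le T}\tilde S_t^-\le\frac{\log(1+Tz^*)}\theta\le CJ .$$
Put $\Gamma(T)=\mathbb E\max_{t\le T}S_t^-$. The expected number of bad rounds is finite, so
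$$\mathbb E(\tilde S_T-S_T)\le\Gamma(T_0)+CT^\rho .$$
The second Jensen bound now gives $\Gamma(T)\le\Gamma(T_0)+C(\log T+T^\rho)$. Since $T_0\le\sqrt T$ for large $T$, induction yields $\Gamma(T)=O(\log T+T^\rho)$. In particular, $\Gamma(T_0)=O(J^{4/5}+T^\rho)$. The first Jensen bound then gives (15). ■

Theorems 2, 4 and 7 together give the main result.

*Corollary 8:* For every $a\ge1$, every $\rho\in[0,1)$ and every regular instance, Algorithm 1 is $\rho$-efficient and, almost surely,
$$\max_{\log^2t\le w\le t}\big|M(t,w)-\Psi_\rho(t,w)\big|=o(\log t).$$
No $\rho$-efficient policy improves the leading term at any of these window lengths, even if it knows the distributions and is designed for that length alone.

*Remark:* Take a binding instance and $\beta_*<A\le\beta_++\beta_-$. Consider policies with $\mathbb ES_t^+\le t^{o(1)}$ and, almost surely, $M(t,t)\le(A+o(1))\log t$. By Corollary 8, their least possible regret exponent is exactly
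$$\frac{\beta_++\beta_--A}{\beta_++\beta_--\beta_*}.$$
Thus $A=\beta_++\beta_-$ is a sharp threshold between polynomial and logarithmic regret.

Finally, we compare (13) with policies that have no obligations on windows.

*Proposition 9:* Let $a\ge1$. Suppose that on every regular instance a policy has $R_t\le t^{o(1)}$ and $\mathbb P\{\hat c_t>C_0+F/t\}=O(t^{-a})$, where $F\ge0$ may depend on the instance. Then on every regular instance
$$\limsup_{t\to\infty}\frac{R_t}{\log t}\ge\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_k}+\lambda\big(\beta_-+(a-1)\beta_*\big).$$
Hence (13) is optimal for $a=1$, and for every $a$ when $\beta_-=\beta_*$.

*Proof:* By (14), $\mathbb ES_t^+=O(1)$, so the policy is $0$-efficient on every regular instance. We bound the two terms of (2) in turn.

**Stage 1 - exploration:** This is the change of measure of [13], [3]. Fix $k$ outside the support. Change the law of $Y=r-\lambda X$ under arm $k$ to a Gaussian with mean $r^*$ and variance $v_k+\Delta_k^2$, keeping the law of $X$ given $Y$. The divergence of the old law from the new one is $I_k$, and the new mean lies on the line $x\mapsto r^*+\lambda x$.

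Shift this mean slightly along the line so that $x_k\ne0$, and then very slightly upward. We obtain a regular instance $\mathbb P'$ whose support contains $k$, with divergence at most $I_k+\varepsilon$.

The event $\mathcal A=\{n_t(k)\le\sqrt t\}$ has $\mathbb P(\mathcal A)\to1$ by (3). On $\mathcal A$, for a small constant $c$ and large $t$, one of two things happens in the new instance. Either at least $ct$ plays are outside its support, or it is binding and its other support arm is played at least $(1-2c)t$ times. In the second case $|\sum_{s\le t}x_{k_s}|$ is of order $t$, and so is $|S_t|$ except with exponentially small probability. Thus (3) and Markov's inequality give $\mathbb P'(\mathcal A)\le t^{-1+o(1)}$.

The standard information inequality [9] gives
$$(I_k+\varepsilon)\,\mathbb En_t(k)\ge\mathbb P(\mathcal A)\log\frac1{\mathbb P'(\mathcal A)}-\log2 .$$
Therefore $\liminf_t\mathbb En_t(k)/\log t\ge1/I_k$.

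**Stage 2 - the reserve:** Let the instance be binding, and put $m=\beta_-+(a-1)\beta_*$. Suppose that $\limsup_t\mathbb ES_t^-/\log t<m'<m$. Choose $\eta\in(0,1)$ with $m-\eta\beta_->m'$.

Divide $(T,2T]$ into cells as in Theorem 2. By Markov's inequality, each cell starts with $S_u\ge-m'L$ with probability at least $c$. Whenever it does, start an upward attempt of size $1-\eta$. The expected number of successes is at least $T^{\eta-o(1)}$, while the expected number of aborts is at most $\mathbb EN_{2T}\le T^{o(1)}$.

Follow each hit by an unrestricted attempt of size $a-1$. The expected number of cells in which both attempts hit is at least $T^{1-a+\eta-o(1)}$. Each such cell contains a time with $S_t\ge(m-\eta\beta_--m')L>F$. By hypothesis, the expected number of these times is $O(T^{1-a})$, a contradiction. So $\limsup_t\mathbb ES_t^-/\log t\ge m$, and (2) completes the proof. ■

## IV. AN EXAMPLE

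Consider three transmission profiles:

| Profile | $\mu_k$ | $x_k$ | $\sigma_k^2$ | $\beta_k$ |
|---|---|---|---|---|
| high power | 2 | 0.25 | 2 | 4 |
| low power | 1 | $-1$ | 1 | 0.5 |
| standby | 0 | $-2$ | 0.4 | 0.1 |

The first two form the support, so $\beta_+=4$, $\beta_-=0.5$ and $\beta_*=0.1$. Corollary 8 gives the following optimal limits of $M(t,w)/\log t$:

| Regret | $w=\log^2t$ | $w=t^{1/4}$ | $w=t^{1/2}$ | $w=t$ |
|---|---|---|---|---|
| $O(\log t)$ | 0.5 | 1.5 | 2.5 | 4.5 |
| $t^{1/2+o(1)}$ | 0.3 | 1.3 | 2.3 | 2.3 |

For comparison, take a single-threshold rule, similar to the one in [12]. It knows the support, and plays $h$ when $S_{t-1}\le-b\log t$ and $l$ otherwise, for a constant $b\ge0$. We analyze it in the notation of Lemma 3.

Almost surely, for large $T$, all steps up to time $2T$ are $O(\sqrt L)$. Also, any $\nu$ consecutive plays of one arm move $S$ by at least $c\nu$ in the direction of that arm's mean. The rule therefore switches arms at least once in every $\nu+1$ rounds, and at each switch $S$ is within $O(\sqrt L)$ of the threshold.

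Start downward attempts of size $1-\eta$ at $T^{1-o(1)}$ switches in $(T,3T/2]$ that are at least $\nu$ apart. None can abort, so by (4) one hits. By the next switch, $S$ is back within $O(\sqrt L)$ of the threshold. Since $\eta>0$ is arbitrary, almost surely
$$M(t,\log^2t)\ge(\beta_+-o(1))\log t .$$
In the example this is eight times the excess of Algorithm 1 with $\rho=0$. The ratio $\beta_+/\beta_-$ is unbounded over instances.

## V. CONCLUSIONS AND FUTURE WORK

We determined the smallest almost sure window excess compatible with each regret exponent, and attained it at all lengths from $\log^2t$ to $t$ with one learning policy. For $\rho=0$ and $a=1$, this control leaves the optimal leading constant of the regret unchanged.

The results are asymptotic. The sampling schedule was chosen to keep the proofs short, and its transient is long. The window and regret results assume a regular instance. Proposition 9, unlike Theorem 2, also uses the fact that the correlation between reward and penalty is unknown.

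For windows shorter than $\log^2t$ we prove only an upper bound. For $a>1$ and $\beta_*<\beta_-$, the two bounds on the regret constant differ by $\lambda(a-1)(\beta_--\beta_*)$. Closing these gaps, and finding the window law for several constraints, remain open.
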